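# On the Power of Feedback in Graph Priority Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Priority Sampling (GPS) lets the weight of an arriving edge depend on the reservoir, and still estimates each subgraph without bias by a product of edge estimators. We ask how much variance this feedback can remove, over all weight functions, and show that the unbiasedness of products itself sets the limit. Call the reciprocal of an estimator's second moment its effective inclusion probability. With a reservoir of $m$ edges, on any graph, the effective inclusion probabilities of $k$-edge subgraphs exceed those of independent sampling only by bonuses attached to pairs of edges. These bonuses total at most $k^3m$. For triangles and wedges we give matching weights, which determines the optimal variance on every graph up to a constant factor.

We prove two further results. (1) To count $T$ vertex-disjoint triangles among $N$ edges, GPS with the best weights needs $\Theta(\min\{N/\sqrt T,N^2/T^2\})$ edges, although $O(N/T)$ suffice for other algorithms. (2) On dense $n$-vertex graphs, feedback has a threshold. For each connected pattern on three to five vertices it lies at $m=n^{2-1/D}$, where $D$ is the maximum degree of the pattern's line graph. Above it, no weights beat independent sampling by more than a factor $1+o(1)$. Below it, they can win by an unbounded factor.

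## 1. Introduction

A reservoir of edges is often the only record kept of a large graph stream, and its value depends on which edges it holds. Graph Priority Sampling, introduced by Ahmed, Duffield, Willke and Rossi [1], gives wide control over this choice. The weight of an arriving edge may be any function of the edges sampled so far, so the sample can steer itself toward triangles or other patterns. We call this dependence *feedback*. Despite feedback and the fixed capacity, products of edge estimators remain unbiased.

The weights in [1] come from a one-step variance criterion. Later work revises them as the stream proceeds [3] or learns them [15]. These proposals are compared by experiment, and we know of no bound on how far such improvements can go. We therefore ask: **over all weight functions, how much can feedback gain over sampling edges independently?**

The limit arises because unbiasedness also holds for unions of the subgraphs of interest. Estimators of edge-disjoint subgraphs are therefore uncorrelated. A sampler can usefully favor an edge because of a few companions in the reservoir. Once an edge has many companions, their estimated number is concentrated, and the sampler has almost nothing to react to.

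**Contributions.**

- *Gain from feedback.* We bound the gain for every graph, every pattern and every sampler with unbiased products, including samplers that know the graph in advance (Sec. 3).
- *Matching weights.* For triangles and wedges, one explicit family of GPS weights matches every such sampler up to a constant factor (Sec. 4).
- *In-stream estimation.* We find the space that the best weights need to count vertex-disjoint triangles. It can be the square of what a known streaming algorithm needs (Sec. 5).
- *Larger patterns.* We determine the optimal second moment for every pattern on its blow-up, and locate the threshold for small patterns (Sec. 6).

Section 7 covers related work and Section 8 concludes. All proofs are in Section 9.

## 2. Antecedents to This Work

**Priority Sampling.** Duffield, Lund and Thorup [6] introduced priority sampling for subset sums. Szegedy [13] proved that, with one extra item, it matches the least possible sum of variances. That theorem concerns single items and weights fixed in advance. We study the corresponding optimum for subgraphs and weights with feedback.

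**Product Estimators.** Unbiasedness of products was established for Graph Sample and Hold [2], for GPS [1], for adaptive priority sampling [3], and for substitutable thresholds [14]. Lemma 1 restates the martingale results of [1], with a proof by the threshold recalibration idea of [6, 14].

**Second Moment Arguments.** Unbiasedness of all small products is an exact analogue of the linear forms condition of Green and Tao [8]. The idea that such a condition forces random-like behavior, through Cauchy–Schwarz, comes from their work and from [5]. Our covering theorem combines planting with a second moment, in the spirit of the proof of the spread lemma in [11].

## 3. The Gain from Feedback

### 3.1 Framework

**Notation and Problem Definition.** We identify the edges of a simple graph with their arrival times $1,\dots,N$. For any vector $x$ indexed by edges, $x_A=\prod_{e\in A}x_e$, unless another meaning is stated. We fix a subgraph size $k\ge2$ and assume $m\ge4k+4$. Positive constants $c,C$ depend only on $k$ and may change between lines.

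GPS gives edge $e$ a weight $w_e>0$ and a priority $w_e/u_e$, where the $u_e$ are independent and uniform on $(0,1]$. The reservoir $\hat K_t$ holds the $m$ highest priorities among the first $t$ edges. The threshold $z_t$ is the next highest priority, or $0$ if $t\le m$. The estimators are

$$\hat S_{e,t}=\mathbf 1[e\in\hat K_t]\max\{1,z_t/w_e\},\qquad \hat S_{A,t}=\prod_{e\in A}\hat S_{e,t}.$$

We omit $t$ when $t=N$.

The *history* at time $t$ consists of an independent random seed and all weights, reservoirs and thresholds so far. A *weight function* computes $w_t$ from the history at time $t-1$ and the entire stream. It is *online* if it does not use future edges.

For $|A|\le m$, let $\mathbb P^A$ denote the *forced run*, in which the edges of $A$ have $u_e=0$ and hence infinite priority.

**Lemma 1 (Forcing).** *If $g\ge0$ is a function of the history at time $t$, then $\mathbb E[\hat S_{A\cap[t],t}\,g]=\mathbb E^A[g]$.*

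**Product Samplers.** A *product sampler* is a random vector $X$ with entries in $\{0\}\cup[1,\infty)$ such that

$$\mathbb E X_A=1\quad\text{whenever }|A|\le 2k.$$

Put $p_e=\mathbb P(X_e>0)$. The sampler has *size* $m$ if $\sum_ep_e\le m$. By Lemma 1, GPS is a product sampler of size $m$ at every time, whatever its weights. For a general product sampler we define $\mathbb E^A[g]=\mathbb E[X_Ag]$, which is consistent with Lemma 1.

The *effective inclusion probability* of a subgraph $J$ is

$$\pi_J=1/\mathbb E X_J^2.$$

Thus $\operatorname{Var}X_J=1/\pi_J-1$, and Cauchy–Schwarz gives $\pi_J\le\min_{e\in J}p_e$. Independent sampling with the same marginals has $\pi_J=p_J=\prod_{e\in J}p_e$. The excess $\pi_J-p_J$ measures the gain from feedback.

### 3.2 The Main Inequality

Call a family of $k$-edge sets *linear* if distinct members share at most one edge. The triangles of a graph form a linear family, and so do its wedges.

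**Theorem 2 (Gain from Feedback).** *Let $X$ be a product sampler of size $m$.*

*(i) There are numbers $\lambda_{ef}\ge0$, indexed by pairs of edges and summing to at most $k^3m$, such that every set $J$ of $k$ edges satisfies*

$$\pi_J\le p_J+\sum_{\{e,f\}\subseteq J}\lambda_{ef}.$$

*(ii) For every linear family $\mathcal J$,*

$$\sum_{J\in\mathcal J}(\pi_J-p_J)_+\le\left(k+\tfrac12\right)^2m.$$

The coefficient of $p_J$ is exactly one, and the total bonus does not grow with the graph. Feedback adds at most $12.25\,m$ to the effective number of sampled triangles, and at most $6.25\,m$ for wedges.

### 3.3 A Covering Theorem

The next result controls typical values of the estimators. It says that each retained edge belongs to a block whose estimator is large compared with the block's frequency.

**Theorem 3 (Covering).** *Let $X$ be a product sampler of size $m$, and let $\mathcal F$ be a nonempty family of sets of at most $k$ edges. Let $\delta(B)$ be the fraction of members containing $B$, and let $\tau>0$. Draw $J$ uniformly from $\mathcal F$, then draw $X$ from $\mathbb P^J$. Except with probability at most $\sqrt{k2^{k-1}\tau m}$, every $e\in J$ lies in some $B\subseteq J$ with $X_B>\tau/\delta(B)$.*

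## 4. Triangle & Wedge Estimation

For linear families, GPS can spend the bonus of Theorem 2 in any way it likes, up to constants.

**Algorithm Description.** Fix a linear family $\mathcal J$ and rates $q_e>0$, $\lambda_J\ge0$ with

$$\sum_eq_e\le m,\qquad \sum_{J\ni e}\lambda_J\le q_e\quad\text{for all }e.$$

Let $J_{<f}$ be the edges of $J$ that precede $f$. Give the first $m+1$ edges weight $1$. Give each later edge $f$ the weight

$$w_f=\min\Big\{1,\ q_f+\sum_{J\ni f:\ \emptyset\ne J_{<f}\subseteq\hat K_{f-1}}\frac{\lambda_J}{w_{J_{<f}}}\Big\}.\tag{1}$$

The rule in [1] counts the sampled triangles that $f$ closes. Rule (1) weights them by inverse probabilities, and also rewards partial triangles. It generalizes the ideas of holding [2] and neighborhood sampling [12]. Write $\bar x=\min\{1,x\}$.

**Theorem 4 (Matching Weights).** *With the weights (1), for all $J,J'\in\mathcal J$,*

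$$\mathbb E\hat S_J^2\le\frac{C}{\max\{\prod_{e\in J}\bar q_e,\ \bar\lambda_J\}},\qquad \mathbb E\hat S_J\hat S_{J'}\le\frac C{\bar q_e}\quad\text{if }J\cap J'=\{e\}.$$

**Corollary 5 (Optimal Variance).** *Let $\mathcal J$ be a linear family.*

*(i) For every product sampler $X$ of size $m$, some weights of the form (1) give $\mathbb E\hat S_J^2\le C\,\mathbb EX_J^2$ for all $J\in\mathcal J$. If all $p_e\le1/2$, the same weights give*

$$\operatorname{Var}\sum_J\theta_J\hat S_J\le C\operatorname{Var}\sum_J\theta_JX_J\quad\text{for every query }\theta\ge0.$$

*(ii) Suppose every edge lies in the same positive number of members, and $p=m/N\le1$. Then the least possible average of $\mathbb E\hat S_J^2$ is $\Theta(\min\{p^{-k},|\mathcal J|/m\})$.*

So on any graph and in any arrival order, the search over all weight functions reduces to choosing the rates in (1). The best rates may depend on the graph.

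For triangles in the complete graph on $n$ vertices, the optimum is $\Theta(\min\{p^{-3},n/p\})$. Colorful sampling [10], whose estimator is not a product, attains $p^{-2}$ with the same expected size. No GPS weights come within a constant factor of this when $1/n\ll p\ll1$.

## 5. In-Stream Triangle Counting

The in-stream estimator of [1] sums $\hat S_{\{e,f\},h-1}$ over all triangles with edges $e<f<h$. The post-stream estimator sums $\hat S_{\{e,f,h\}}$.

**Theorem 6 (Space for Triangle Counting).** *Let $1\le T\le N/3$ and $m^*=\min\{N/\sqrt T,\ N^2/T^2\}$. Consider streams of at most $N$ edges whose triangles are vertex-disjoint and number at least $T$.*

*(i) If $m\le cm^*$, then every online weight function has such a stream on which the in-stream estimate is below $T/2$ with probability at least $4/5$. The same holds for the post-stream estimate.*

*(ii) If $m\ge Cm^*$, then some online weight function, given $N$ and $T$, makes the in-stream relative error at most $1/2$ with probability at least $2/3$ on every such stream.*

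The algorithm of Jayaram and Kallaugher [9] stores $O(N/T)$ edges in expectation on these streams. At $T=N^{2/3}$ it needs $O(N^{1/3})$ edges, while GPS needs $\Theta(N^{2/3})$.

## 6. Larger Patterns

### 6.1 Optimal Weights on Blow-Ups

Let $H$ have no isolated vertices, and number its edges $1,\dots,k$. Replace each vertex by $n$ clones and each edge $i$ by a complete bipartite graph $E_i$. The stream $H[n]$ first fills the reservoir with a complete bipartite graph on $n+n$ further vertices. It then presents $E_1,\dots,E_k$ in turn.

For $A\subseteq[k]$, let $v(A)$ be the number of vertices that $A$ covers. A *copy of $A$* is obtained by choosing one clone of each of these vertices. Let $\mathcal J$ be the family of copies of $[k]$.

Call $x\in[1,\infty)^k$ *feasible* if, for every $i$ and every $A\subseteq[i-1]$, there is a set $B$ with

$$A\cup\{i\}\subseteq B\subseteq[i],\qquad n^{v(B)-v(A)}\le m\,x_{B\setminus A}.\tag{2}$$

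Let $\Phi$ be the minimum of $x_{[k]}$ over feasible $x$. After taking logarithms, this is a minimum of finitely many linear programs.

**Theorem 7 (Optimal Weights for a Pattern).** *Let $m<n^2$. On $H[n]$, every weight function has average second moment at least $c\Phi$ over $\mathcal J$. Some weight function has $\mathbb E\hat S_J^2\le C\Phi$ for every $J\in\mathcal J$.*

### 6.2 A Threshold for Feedback

Now let $H$ be connected, with $v$ vertices. Put $p=m/n^2\le1$ and

$$D=\max_{ab\in H}\big(\deg a+\deg b-2\big),\qquad D^+=\max\{D,(k-1)/2\}.$$

For a family $\mathcal J$, let $V_{\rm ind}$ be the minimum of $\sum_{J\in\mathcal J}1/q_J$ over rates $q_e\in(0,1]$ with sum at most $m$. This is the best total second moment under independent sampling.

**Theorem 8 (Threshold).** *Let $n\to\infty$.*

*(i) Suppose $np^{D^+}\to\infty$. Let $\mathcal J$ be any family of $\Omega(n^v)$ subgraphs isomorphic to $H$, in any graph with $O(n)$ vertices. Then every product sampler of size $m$ has $\sum_{J\in\mathcal J}\mathbb EX_J^2\ge(1-o(1))V_{\rm ind}$.*

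*(ii) Suppose $np^D\to0$, and number first an edge of $H$ that attains $D$. Then on $H[n]$ some weight function has $\sum_{J\in\mathcal J}\mathbb E\hat S_J^2=o(V_{\rm ind})$.*

The two parts meet whenever $k\le2D+1$. This includes all stars and all cliques up to seven vertices. It also includes every connected pattern on three to five vertices. Indeed, such a pattern has $k\le D+4$, and if $D\le2$ it is a path, a cycle or a three-edge star.

| Pattern | wedge | triangle | 4-cycle | 4-clique | 5-clique |
|---|---|---|---|---|---|
| Threshold for $m$ | $n$ | $n^{3/2}$ | $n^{3/2}$ | $n^{7/4}$ | $n^{11/6}$ |

## 7. Related Work

**Weighted edge sampling.** Ahmed and Duffield [3] raise the weights of edges already in the reservoir. Their products are unbiased, so Theorems 2, 3 and 8(i) apply to their scheme. Wang et al. [15] learn weights by reinforcement learning. VarOpt [4] is optimal for subset sums, but its edge products are generally biased.

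**Lower bounds.** Kallaugher and Price [7] give instance-wise lower bounds for nonadaptive sampling, a model that excludes feedback. They also prove a communication lower bound for all one-pass algorithms. Bounds of that kind cannot exceed the space used in [9], so they cannot detect the gap in Theorem 6.

## 8. Conclusion

We have determined what feedback is worth for triangles and wedges on every graph, and for every pattern on its blow-up. The property that makes arbitrary weights safe also limits their benefit. Our lower bounds concern product estimators, and do not rule out other estimators computed from the same reservoir. It remains open how well the rates in (1) can be learned online, and whether the threshold has a closed form for all patterns.

## 9. Proofs of Theorems

**Proof of Lemma 1.** Forcing later edges does not affect the history at time $t$, so assume $A\subseteq[t]$. Fix the seed and all $u_e$ with $e\notin A$. Let $w'_e$ and $z'_t$ be the weights and threshold of the forced run. Ties have probability zero.

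If the true run keeps $A$ through time $t$, induction on time shows that the two runs evict the same edges with the same priorities. They therefore have the same history, and $w'_e/u_e>z'_t$ for all $e\in A$. Conversely, if these inequalities hold, every edge evicted in the forced run has lower priority than all of $A$. The same induction shows that the true run keeps $A$.

The inequalities have probability $\prod_{e\in A}\min\{1,w'_e/z'_t\}$. When they hold, $\hat S_{A,t}$ is the reciprocal of this number. ∎

We repeatedly use the identity $X_JX_{J'}=X_{J\cup J'}X_{J\cap J'}$.

**Lemma 9.** *Let $X$ be a product sampler and $\mathcal F$ a family of $k$-edge sets with $\mathbb EX_J^2<\infty$. Given numbers $a_J>0$ and events $\Gamma_J$, put $Z_J=a_JX_J\mathbf 1_{\Gamma_J}$ and $a_e=\sum_{J\ni e}a_J$. Let $\rho_e$ be the sum of $\mathbb EZ_JZ_{J'}$ over ordered pairs $J,J'\ni e$ with $|J\cap J'|\ge2$, including $J=J'$. Then*

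$$\sum_{J\in\mathcal F}a_J\Big(1-p_J\,\mathbb EX_J^2-(2k+1)\mathbb P^J(\Gamma_J^c)\Big)\le\left(k+\tfrac12\right)^2\sum_{e:\,a_e>0}\frac{p_e\rho_e}{a_e}.$$

**Proof.** Put $M=k+\frac12$ and $Z_e=\sum_{J\ni e}Z_J$. Let $\phi_e=\min\{M,(p_eX_e)^{-1/2}\}$ when $X_e>0$, and $\phi_e=0$ otherwise.

If $J\cap J'=\{e\}$, then $Z_JZ_{J'}\phi_e^2\le a_Ja_{J'}X_{J\cup J'}/p_e$, whose expectation is $a_Ja_{J'}/p_e$. For all other pairs use $\phi_e\le M$. Hence

$$\mathbb E[Z_e^2\phi_e^2]\le a_e^2/p_e+M^2\rho_e.$$

Since $Z_e$ vanishes unless $X_e>0$, Cauchy–Schwarz gives

$$\mathbb E[Z_e\phi_e]\le\sqrt{a_e^2+M^2p_e\rho_e}\le a_e+\frac{M^2p_e\rho_e}{2a_e}.\tag{3}$$

Next, whenever $X_J>0$,

$$\sum_{e\in J}\phi_e\ge M-\tfrac12p_JX_J.$$

This is clear if some $\phi_e=M$. Otherwise put $s=p_JX_J$. The arithmetic–geometric mean inequality and the tangent at $s=1$ give $\sum_{e\in J}\phi_e\ge ks^{-1/(2k)}\ge k+(1-s)/2$. Therefore

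$$\sum_e\mathbb E[Z_e\phi_e]\ge\sum_Ja_J\Big(M\,\mathbb P^J(\Gamma_J)-\tfrac12p_J\,\mathbb EX_J^2\Big).$$

Compare this with the sum of (3), using $\sum_ea_e=k\sum_Ja_J$, and multiply by two. ∎

**Proof of Theorem 2.** In both parts take every $\Gamma_J$ to be the sure event.

(ii) Apply Lemma 9 to the members with $\pi_J>p_J$, with $a_J=\pi_J$. By linearity of the family only pairs $J=J'$ contribute to $\rho_e$, so $\rho_e=a_e$. The left side of the lemma is $\sum_J(\pi_J-p_J)$, and the claim follows.

(i) By linear programming duality, it suffices to prove $\sum_Jy_J(\pi_J-p_J)\le k^3m$ whenever $y\ge0$ and $\sum_{J\supseteq\{e,f\}}y_J\le1$ for every pair. Discard the sets with $y_J=0$ or $\pi_J\le p_J$, and take $a_J=y_J\pi_J$. Then

$$\mathbb EZ_JZ_{J'}\le y_Jy_{J'}\sqrt{\pi_J\pi_{J'}}\le y_Jy_{J'}\,\frac{\pi_J+\pi_{J'}}2.$$

For fixed $J\ni e$, each partner $J'$ counted in $\rho_e$ contains one of the $k-1$ pairs $\{e,f\}\subseteq J$. The partners thus have total $y$-weight at most $k-1$. By symmetry $\rho_e\le(k-1)a_e$. Lemma 9 gives the bound $(k-1)(k+\frac12)^2m\le k^3m$. ∎

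**Proof of Theorem 3.** Let $\Omega_{J,e}$ be the event that $X_B\le\tau/\delta(B)$ for all $B$ with $e\in B\subseteq J$. Put

$$Z_e=|\mathcal F|^{-1}\sum_{J\ni e}X_J\mathbf 1_{\Omega_{J,e}}.$$

The failure probability is at most $\sum_e\mathbb EZ_e$.

Expand $Z_e^2$ and group the pairs $J,J'$ by $B=J\cap J'$. For given $J$ there are at most $2^{k-1}$ choices of $B$, and for each there are at most $\delta(B)|\mathcal F|$ choices of $J'$. Each pair contributes at most $|\mathcal F|^{-2}\tau/\delta(B)$ in expectation. Hence $\mathbb EZ_e^2\le2^{k-1}\tau\,\delta(\{e\})$.

Since $\sum_e\delta(\{e\})\le k$, two applications of Cauchy–Schwarz give

$$\sum_e\mathbb EZ_e\le\sum_e\sqrt{p_e\,2^{k-1}\tau\,\delta(\{e\})}\le\sqrt{k2^{k-1}\tau m}.\qquad∎$$

For the upper bounds we must control the threshold. Call a weight function *normalized* if all weights are at most $1$ and the first $m+1$ equal $1$. Put

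$$Y_e=\mathbf 1[u_e\le w_e]/w_e,\qquad W=\sum_ew_e.$$

Under normalized weights every edge in a reservoir has priority at least $1$, and so has $Y_e=1/w_e$.

**Lemma 10.** *Let the weights be normalized. Suppose that for each edge set $F$ there is a nonrandom multilinear polynomial $P_F$ in $(Y_e)_{e\notin F}$ with these properties:*

- *its degree is at most $k$;*
- *its coefficients are nonnegative and sum to at most $C_{|F|}m$;*
- *$W\le P_F(Y)$ in every run, forced or not.*

*Let $J,J'$ be $k$-edge sets. If $w_{J\cap J'}\ge\beta$ whenever $J\cup J'$ is forced, then $\mathbb E\hat S_J\hat S_{J'}\le C/\beta$.*

**Proof.** Put $A=J\cup J'$. Under $\mathbb P^A$, each $Y_e$ with $e\notin A$ has conditional mean one given the past. Thus $\mathbb E^AY_B=1$ for every $B$ disjoint from $A$.

We claim that $\mathbb E^A[W^rY_{F\setminus A}]\le C_{r,|F|}m^r$ for all $F\supseteq A$. The case $r=0$ was just shown. For the inductive step, bound one factor $W$ by $P_F(Y)$. Each monomial $Y_B$ then replaces $F$ by $F\cup B$, and the claim follows. In particular,

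$$\mathbb P^A(W>m\sqrt s)\le Cs^{-(k+1)}.$$

Let $s\ge e^4$, and let $I$ count the edges outside $A$ with priority above $s$. Given the past, edge $e$ is counted with probability $w_e/s$. Hence $\mathbb E^A[s^{I/2}\exp(-W/\sqrt s)]\le1$. The event $z_N>s$ implies $I\ge m+1-2k\ge m/2$, so

$$\mathbb P^A\big(z_N>s,\ W\le m\sqrt s\big)\le e^ms^{-m/4}\le(e^4/s)^{k+1}.$$

Integrating the two tail bounds gives $\mathbb E^A\max\{1,z_N\}^k\le C$. By Lemma 1,

$$\mathbb E\hat S_J\hat S_{J'}=\mathbb E^A\hat S_{J\cap J'}\le\beta^{-1}\,\mathbb E^A\max\{1,z_N\}^k.\qquad∎$$

**Proof of Theorem 4.** The weights are normalized and satisfy $w_e\ge\bar q_e$. We first show that, for $f\in J$,

$$J_{<f}\subseteq\hat K_{f-1}\quad\Longrightarrow\quad w_{J_{<f}}\,w_f\ge\bar\lambda_J.\tag{4}$$

For the first edge of $J$ this follows from $q_f\ge\lambda_J$. For a later edge, (1) gives $w_{J_{<f}}w_f\ge\min\{w_{J_{<f}},\lambda_J\}$. Evicted edges never return, so induction along $J$ proves (4).

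It remains to check the hypothesis of Lemma 10. Fix $F$, and ignore members with $\lambda_J=0$. Let $\beta_J$ be $1$ if $J\cap F=\emptyset$, $\bar q_e$ if $J\cap F=\{e\}$, and $\bar\lambda_J$ otherwise. Whenever $J$ contributes to $w_f$ in (1), we have $w_{J_{<f}\cap F}\ge\beta_J$; the last case uses (4). Therefore

$$W\le2m+1+\sum_J\sum_{f\in J}\frac{\lambda_J}{\beta_J}\,Y_{J_{<f}\setminus F}.$$

We bound $\sum_J\lambda_J/\beta_J$ in three parts.

- Members disjoint from $F$ contribute at most $m$.
- Members meeting $F$ in exactly $\{e\}$ contribute at most $q_e/\bar q_e\le m$.
- By linearity, at most $\binom{|F|}2$ members remain, and each contributes at most $m$.

Lemma 10 now gives both bounds. ∎

**Proof of Corollary 5.** (i) Put $\alpha=1/(1+k(k+\frac12)^2)$, and take

$$\lambda_J=\alpha(\pi_J-p_J)_+,\qquad q_e=\alpha p_e+\sum_{J\ni e}\lambda_J.$$

Theorem 2(ii) gives $\sum_eq_e\le m$. Also $\max\{\prod_{e\in J}\bar q_e,\bar\lambda_J\}\ge\alpha^k\pi_J/2$, so Theorem 4 proves the first claim.

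For a query, put $\theta_e=\sum_{J\ni e}\theta_J$. Disjoint members are uncorrelated, so Theorem 4 gives

$$\operatorname{Var}\sum_J\theta_J\hat S_J\le C\Big(\sum_J\theta_J^2/\pi_J+\sum_e\theta_e^2/p_e\Big).$$

Let $V=\operatorname{Var}\sum_J\theta_JX_J$. All covariances are nonnegative, because $X_JX_{J'}\ge X_{J\cup J'}$. Hence $V\ge\sum_J\theta_J^2(1/\pi_J-1)$, and

$$kV\ge\sum_e\operatorname{Var}\sum_{J\ni e}\theta_JX_J\ge\sum_e\theta_e^2(1/p_e-1).$$

The last step is Cauchy–Schwarz, since the inner sum has mean $\theta_e$ and vanishes unless $X_e>0$. Finally, $\pi_J$ and $p_e$ are at most $1/2$, so subtracting $1$ loses at most a factor two.

(ii) For the upper bound take $q_e=p$ and $\lambda_J=m/(k|\mathcal J|)$. For the lower bound, at most a quarter of the members contain an edge with $p_e>4kp$. By Theorem 2(ii), at most a quarter have $\pi_J-p_J>4(k+\frac12)^2m/|\mathcal J|$. The others have $\pi_J\le C(p^k+m/|\mathcal J|)$. ∎

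**Proof of Theorem 6.** Here $k=2$.

(i) Put $d=\lfloor N/T\rfloor-1$, so that $d\ge2$ and $Td\ge N/2$. Stream $T$ disjoint stars with $d$ leaves each, and let $X$ be the vector of edge estimators at that time. Then add one edge between two uniformly random leaves of each star. Since the weights are online, $X$ is independent of these choices.

Apply Theorem 3 to all wedges of the stars, with $\tau=1/(1600m)$. A single edge has $\delta=2/(Td)$, and a wedge has $\delta=1/(T\binom d2)$. Except with probability $1/20$, the size-biased wedge satisfies $X_J>L$, where

$$L=\min\Big\{(\tau Td/2)^2,\ \tau T\tbinom d2\Big\}\ge c\min\Big\{\frac{N^2}{m^2},\frac{N^2}{Tm}\Big\}.$$

If $m$ is a small enough multiple of $m^*$, then $L\ge10T$.

Split either estimate according to whether the closed wedge has $X_J\le L$. By Lemma 1, a triangle over $J$ contributes $\mathbb E[X_J\mathbf 1(X_J\le L)]$ in expectation to the first part. That part therefore has mean at most $T/20$, and reaches $T/2$ with probability at most $1/10$. The second part is nonzero with probability at most $T/L\le1/10$, by Markov's inequality. Averaging gives a fixed choice of closing edges with the stated failure probability.

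(ii) If $m\ge N$ the estimate is exact, so assume $m<N$. Let $T'\ge T$ be the true count. The first wedges of the triangles are disjoint, and their snapshots are uncorrelated. Indeed, for $s\le t$, two uses of Lemma 1 give

$$\mathbb E[\hat S_{J,s}\hat S_{J',t}]=\mathbb E[\hat S_{J,s}\hat S_{J'\cap[s],s}]=1.$$

Thresholds only increase, so $\mathbb E\hat S_{J,s}^2=\mathbb E^J\hat S_{J,s}\le\mathbb E\hat S_J^2$. We use Theorem 4 for wedges, with $q_e=m/N$.

If $m\ge CN/\sqrt T$, take $\lambda=0$. The variance is $O(T'N^2/m^2)$, which is at most $T'^2/12$ for large $C$. Chebyshev's inequality applies.

If $m\ge CN^2/T^2$, put $d=\lceil100N/T\rceil$. Call a wedge *short* if its second edge is among the next $d$ edges after its first at their common vertex. Each edge lies in at most $4d$ short wedges. Give short wedges $\lambda_J=m/(4dN)$ and all others $\lambda_J=0$. Rule (1) is then online, using two counters per stored edge.

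Triangles whose first wedge is short contribute variance $O(T'dN/m)$, which is at most $T'^2/100$ for large $C$. Their error exceeds $T'/4$ with probability at most $0.16$. Every other triangle has a vertex of degree above $d$, so there are at most $2N/d\le T/50$ of them. Their error exceeds $T/4$ with probability at most $0.08$, by Markov's inequality. ∎

**Proof of Theorem 7.** *Lower bound.* Fix $i$ and $A\subseteq[i-1]$, and let $X$ be the vector of estimators when $E_i$ ends. Fix a copy $R$ of $A$. Under $\mathbb P^R$, the coordinates outside $R$ form a product sampler of size $m$, since $m\ge3k$.

Apply Theorem 3 to the sets $J'\setminus R$, where $J'\supseteq R$ ranges over copies of $[i]$. The part of such a set indexed by $B\setminus A$ has $\delta=n^{-(v(B)-v(A))}$. Choose $\tau=\kappa/m$, with $\kappa\le1$ a constant small enough that the failure probability is at most $2^{-k-1}$.

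Now draw $J$ uniformly from $\mathcal J$ and use the run $\mathbb P^J$. Average the preceding bound over $R$, using Lemma 1, and take a union bound over the $2^k-1$ pairs $(i,A)$. With probability at least $1/2$, each pair has a set $B$ as in (2) whose edges outside $A$ have estimator product above $\kappa n^{v(B)-v(A)}/m$.

Estimators of forced edges only increase. On this event, therefore, the vector $(\hat S_e/\kappa)_{e\in J}$ is feasible, and $\hat S_J\ge\kappa^k\Phi$. Since $\mathbb E\hat S_J^2=\mathbb E^J\hat S_J$, the average second moment is at least $\kappa^k\Phi/2$.

*Upper bound.* Let $x$ attain $\Phi$. In the opening block, give the first $m+1$ edges weight $1$ and the others weight $1/N$. Give $f\in E_i$ weight $1/x_i$ if it completes a copy of $[i]$ with edges of the reservoir. Otherwise give it weight $1/(Nx_i)$. If $J\in\mathcal J$ is forced, then $w_J=1/\Phi$.

To apply Lemma 10, fix $F$, and suppose $f\in E_i$ completes the copy $J'$. The set $R=(J'\setminus\{f\})\cap F$ is a copy of some $A\subseteq[i-1]$. Fix a set $B$ satisfying (2) for $(i,A)$, and let $R'\subseteq J'$ be the corresponding copy of $B$.

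The set $R''=R'\setminus(R\cup\{f\})$ avoids $F$ and lies in the reservoir. Each of its edges in $E_j$ has $Y_e\ge x_j$. Hence

$$w_f\le Y_{R''}/x_{B\setminus A}.$$

Sum the right side over all $i$, all $R\subseteq F$, and all extensions $R'$ for which $R''$ avoids $F$. For each $i$ and $R$ there are at most $n^{v(B)-v(A)}$ extensions. By (2), the coefficients sum to at most $k2^{|F|}m$. All remaining edges have total weight at most $m+2$. Lemma 10 completes the proof. ∎

**Proof of Theorem 8.** In both parts $V_{\rm ind}=\Omega(n^vp^{-k})$. Indeed, at most $\beta n^2$ edges have $q_e>p/\beta$. They lie in $O(\beta n^v)$ members of $\mathcal J$, which is at most half of $\mathcal J$ for a small constant $\beta$.

(i) In this part write $D$ for $D^+$, and put $\omega=np^D\to\infty$. Every edge of $H$ is adjacent to at most $D$ others, and $k\le2D+1$. Constants may now depend on all fixed parameters.

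Fix $0<\varepsilon<1$ and $L>0$. Call $J$ *exceptional* if

$$\mathbb EX_J^2\le\min\{(1-\varepsilon)/p_J,\ Lp^{-k}\}.$$

We show that the family $\mathcal F$ of exceptional members has size $o(n^v)$. Suppose instead that $|\mathcal F|\ge\gamma n^v$ along a subsequence, with $\gamma>0$. Then $\delta(B)\le Cn^{-v(B)}$, where $v(B)$ counts the vertices covered by $B$.

Put $\eta=\varepsilon/(8k+4)$. Call $B$ *heavy* if $X_B\ge cn^{v(B)-2}/p$. Let $\Gamma_J$ be the event that $X_J\le Lp^{-k}/\eta$ and every edge of $J$ lies in a heavy subset of $J$. For small $c$, Markov's inequality and Theorem 3 show that the average of $\mathbb P^J(\Gamma_J^c)$ over $\mathcal F$ is at most $2\eta$.

*Step 1: for large $n$, on $\Gamma_J$ only single edges are heavy.* We show that every other case forces $X_J\ge c\,\omega p^{-k}$, which contradicts $\Gamma_J$. We may assume $X_J>0$, so all its factors are at least $1$.

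A heavy set covering at least four vertices gives $X_J\ge cn^2/p\ge c\,\omega^2p^{-k}$. So assume there is none.

Call a triple of vertices heavy if the edges of $J$ that it spans have product at least $cn/p$. Two heavy triples without a common edge give $X_J\ge cn^2/p^2$, which is again too large. So any two heavy triples share an edge. Triples that pairwise share two vertices have a common pair or lie in a four-vertex set. This leaves two cases if a heavy triple exists.

- *All heavy triples contain one edge $ab$.* At least $k-D-1$ edges avoid $a$ and $b$, and each of them is heavy by itself. Thus $X_J\ge c(n/p)\,p^{-(k-D-1)}=c\,\omega p^{-k}$.
- *There are at least three heavy triples, all within a four-vertex set $U$.* Each edge lies in at most two of them, so the edges in $U$ have product at least $c(n/p)^{3/2}\ge cn/p^2$. Here we used $np\ge1$. The set $U$ spans at most $D+2$ edges, and every other edge is heavy by itself. Again $X_J\ge c\,\omega p^{-k}$.

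This proves Step 1. On $\Gamma_J$ we therefore have $X_e\ge c/p$ for all $e\in J$, and hence also $X_e\le C/p$.

*Step 2: the exceptional family is small.* Apply Lemma 9 with $a_J=1$. Its left side is at least $\varepsilon|\mathcal F|/2$.

If $J\cap J'=B$, Step 1 gives $\mathbb EZ_JZ_{J'}\le Cp^{-|B|}$. For given $J$ and $B$ there are $O(n^{v-v(B)})$ choices of $J'$. When $|B|\ge2$, we have $|B|-1\le D(v(B)-2)$. For $v(B)=3$ this holds because the edges of $B$ are pairwise adjacent, and for $v(B)\ge4$ because $k-1\le2D$. Thus

$$n^{-v(B)}p^{-|B|}\le\frac1{m\omega},\qquad\text{and so}\qquad\frac{\rho_e}{a_e}\le\frac{Cn^v}{m\omega}.$$

Lemma 9 yields $|\mathcal F|=O(n^v/\omega)$, a contradiction.

*Step 3: comparison with independent sampling.* Take $q_e=(1-\varepsilon)p_e+\varepsilon\min\{1,m/N\}$. These rates sum to at most $m$. Since $N=O(n^2)$, we may fix $L$ so that $1/q_J\le Lp^{-k}$ for all $J$.

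Every nonexceptional member has $\mathbb EX_J^2\ge(1-\varepsilon)^{k+1}/q_J$. Exceptional members contribute only $o(n^vp^{-k})$ to $\sum_J1/q_J$. Therefore

$$\sum_J\mathbb EX_J^2\ge\big((1-\varepsilon)^{k+1}-o(1)\big)V_{\rm ind}.$$

Let $\varepsilon\to0$.

(ii) Put $y=\max\{1,n/m\}$. Take $x_1=n/(py)$, take $x_i=y$ for the $D$ edges adjacent to edge $1$, and take $x_i=1/p$ for the rest. We check (2).

- For $i=1$ it reads $n^2\le n^3/y$, which holds.
- For $i$ adjacent to edge $1$, take $B=A\cup\{1,i\}$. If $1\in A$, use $n\le my$. Otherwise use $n^3=mx_1y$.
- For the other edges, take $B=A\cup\{i\}$ and use $n^2=m/p$.

Thus $x$ is feasible, and

$$\Phi\le np^Dy^{D-1}p^{-k}\le\max\{np^D,p\}\,p^{-k}=o(p^{-k}).$$

Theorem 7 completes the proof. ∎
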